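# On Approximating the $l_1$-Robust PageRank Vector in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robust PageRank vector of Juditsky and Polyak minimizes the worst-case residual of the system $p^{\mathrm T}=p^{\mathrm T}P$ over a family of perturbations of the stochastic matrix $P$. We study this problem when the residual and the row perturbations are measured in the $l_1$ norm. The perturbations preserve row sums but need not preserve nonnegativity. Their sizes are positive for every row and are limited by an arbitrary system of nonnegative linear budgets. A randomized algorithm is proposed that minimizes the worst-case residual to within a factor $1+\delta$ in
$$O\big(N\delta^{-6}\ln^{O(1)}(NR/\delta)\big)$$
expected real arithmetic operations. Here $N$ is the number of nonzero input entries, and the nonzero budget coefficients lie in $[1/R,R]$. The bound does not involve the spectral gap and depends only polylogarithmically on the level of uncertainty. No reversibility or degree condition is imposed on $P$. The method reduces the problem to ordinary PageRank systems with page-dependent damping. We also show that a polylogarithmic dependence on $1/\delta$, even for a single budget, would give a nearly linear time algorithm for general bounded linear feasibility problems and hence for all matrix games.

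**Keywords:** PageRank, robust optimization, optimal stopping, multiplicative updates, directed Laplacian systems, linear programming.

## 1. INTRODUCTION

The PageRank method [1] orders web pages by a probability vector $p$ satisfying $p^{\mathrm T}=p^{\mathrm T}P$, where $P$ is a row-stochastic $n\times n$ matrix built from the links. This matrix is never known exactly, and a few wrong links can change the solution completely. Juditsky and Polyak [2] therefore proposed to use the vector whose worst residual over all plausible matrices is smallest.

Gasnikov and Dmitriev [3] sought methods for the nominal problem that remain usable when $n$ is huge and the spectral gap is small. They named the robust problem as a subject for further work. Nominal PageRank can now be computed in nearly linear time, with only a logarithmic dependence on the mixing time [4, 5]. To our knowledge, no such bound has been available for the robust problem. We obtain one for the $l_1$ model and any fixed relative accuracy.

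Let $n\ge2$, and let $S_n(1)$ be the unit simplex. We write $|x|=\|x\|_1$ and denote the vector of ones by $\mathbf 1$. Vector inequalities and exponentials are componentwise.

The uncertainty is described by nonnegative matrices $C$ of size $n\times k$ and $A$ of size $d\times k$. Put
$$U=\{u\ge0:\ Au\le\mathbf 1\}.$$
A matrix $\xi$ is an *admissible perturbation* if its rows $\xi_v$ sum to zero and, for some $u\in U$, satisfy $|\xi_v|\le(Cu)_v$ for all $v$. Thus $u$ lists the strengths of the sources of error, $C$ says which pages they affect, and $A$ lists the budgets. The robust problem is
$$\varphi(p)=\max_{\xi}\big|(P+\xi)^{\mathrm T}p-p\big|\ \longrightarrow\ \min_{p\in S_n(1)} .$$

The vector $P^{\mathrm T}p-p$ has zero sum. Hence it has a nonnegative coordinate $a$ and a different, nonpositive coordinate $b$. The perturbation $\xi_v=\frac12(Cu)_v(e_a-e_b)$ attains equality in the triangle inequality, so
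$$\varphi(p)=|P^{\mathrm T}p-p|+g(p),\qquad g(p)=\max_{u\in U}\,p^{\mathrm T}Cu. \tag{1}$$
We denote the minimum by $\varphi_*$ and use (1) to define $\varphi$ on all nonnegative vectors.

The $l_1$ model of [2] has one budget for each page and one for their sum. With only the latter, we obtain the *basic model*
$$\varphi(p)=|P^{\mathrm T}p-p|+\lambda\|p\|_\infty . \tag{2}$$
Overlapping budgets for hosts and domains, and convex hulls of finitely many error scenarios, are also covered by (1).

The following assumption is used throughout.

*U-condition.* The matrix $C$ has no zero rows, $A$ has no zero rows or columns, and all nonzero entries of both lie in $[1/R,R]$.

Let $N$ be the total number of nonzero entries of $P$, $A$ and $C$, and put $D=NR^2$. Every $u\in U$ satisfies $u\le R\mathbf 1$ and $Cu\le D\mathbf 1$. Moreover, $(NR)^{-1}\mathbf 1\in U$. Consequently,
$$1/D\le\varphi(p)\le3D,\qquad p\in S_n(1). \tag{3}$$

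We prove two results. Theorem 1 finds $p$ with $\varphi(p)\le(1+\delta)\varphi_*$ in $N\delta^{-6}\ln^{O(1)}(NR/\delta)$ expected operations. Theorem 2 shows that, at inverse polynomial $\delta$, even the basic model contains general linear programming with only a linear increase in size.

**Remark 1.** As in the $l_1$ model of [2], $P+\xi$ may have negative entries. Let $\psi(p)$ be the worst residual when only stochastic matrices $P+\xi$ are allowed, and suppose that $Cu\le2\cdot\mathbf 1$ on $U$. Then
$$\psi\le\varphi\le\Big(2+\frac1{n-1}\Big)\psi,$$
so Theorem 1 approximates this version to within a constant factor.

To see this, take $t=Cu$ attaining $g(p)$ and replace each row $P_v$ by $(1-t_v/2)P_v+(t_v/2)e_a$. For a uniformly random $a$, coordinate $a$ of the new residual has mean $(1-1/n)g(p)/2$. Since the residual has zero sum, $\psi(p)\ge(1-1/n)g(p)$. Also $\psi(p)\ge|P^{\mathrm T}p-p|$.

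The paper is organized as follows. Section 2 compares the new method with known ones. Section 3 collects facts about linear solvers and a smoothed optimal stopping problem. The algorithm and Theorem 1 are given in Section 4, and the reduction from linear programming in Section 5. The proofs are in the Appendix.

## 2. OVERVIEW OF KNOWN METHODS AND COMPARISON WITH THE NEW ONE

Complexity means the number of operations on real numbers, with comparisons, exponentials and logarithms counted at unit cost. We make no claim about bit complexity. The table refers to the basic model (2) with $\lambda\le1$. In it, $m$ is the number of nonzero entries of $P$, and $\tilde O$ hides powers of $\ln(n/(\lambda\delta))$.

**Table**

| Method | Complexity | Bound on $\varphi(p)/\varphi_*$ |
|---|---|---|
| Averaged power iterations [2, 6] | $O(m)$ per iteration | can be $n/4$ or more (Example 1) |
| Mirror descent [7] | $\tilde O\big(m/(\delta\varphi_*)^2\big)$ | $1+\delta$ |
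| Interior point methods [8] | $\tilde O(n^c)$ with $c\ge2$ | $1+\delta$ |
| Section 4 | $\tilde O(m/\delta^6)$ | $1+\delta$ |

First-order methods have additive guarantees. This includes the saddle point method applied to robust PageRank in [9] and the Grigoriadis–Khachiyan method [10] used in [3]. Area convexity [11] and variance reduction [12] lower the power of the inverse additive error to one for the games they treat. However, $\varphi_*$ can be as small as $\lambda/n$, and then a constant relative error still costs a polynomial number of passes over the data.

Interior point methods avoid this dependence but work with dense matrices; see [13] for recent progress. Further discussion of the $l_1$ model can be found in [14].

The cheapest alternative is to regularize the power method. It does not approximate the robust vector in general.

**Example 1.** Let $n\ge4$ be even. Half of the pages form a cycle. The others consist of one absorbing page and pages that link only to it. The uniform distribution on the cycle gives $\varphi_*\le2\lambda/n$.

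Now take any convex combination of the vectors $(P^{\mathrm T})^j\mathbf 1/n$, $j\ge0$, and let $c$ be the weight of $j=0$. Its residual is at least $c/2$, and the absorbing page has mass at least $(1-c)/2$. Hence $\varphi\ge\lambda/2$. This applies to every averaging of power iterations from the uniform vector, including ordinary PageRank with any damping factor.

Our outer iteration comes from the parallel algorithms for positive linear programs of Luby and Nisan [15] and Young [16]. From them we take the multiplicative increments, the exponential potential, and the use of monotonicity to bound the length of a stage. Those algorithms need nonnegative constraint matrices, whereas $I-P$ has entries of both signs. We absorb this matrix into an optimal stopping problem and show that the smoothed solution has the monotonicity and stability that their scheme requires.

Penalization of stopping problems is classical [17], and its entropic form appears in [18]. Newton steps of bounded $l_\infty$ length for exponential nonlinearities are familiar from matrix scaling [19]. Theorem 2 is in the spirit of the completeness results in [20, 21].

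Other notions of robustness lead to different problems. Examples are recovering the stationary vector of a corrupted chain [22] and optimizing the rank of one page over uncertain links [23].

## 3. AUXILIARY FACTS: LINEAR SYSTEMS AND SMOOTHED OPTIMAL STOPPING

### *Linear systems*

The only external result used in the proofs is the following.

**Fact** ([24, Theorem 2], with the solver of [5] as its subroutine). *Let $M$ be a square matrix with $m$ nonzero entries, each at most $H\ge2$ in absolute value. Suppose that its off-diagonal entries are nonpositive and its row sums are at least $1/H$. Given $h$, one can find $z$ with $\|Mz-h\|_2\le\|h\|_2/H$ in $m\ln^{O(1)}(mH)$ expected operations. The same holds for $M^{\mathrm T}$.*

The residual can be checked, so a failed randomized run is simply repeated.

For $\alpha>0$ and a vector $K\ge0$, put
$$M_K=(1+\alpha)I-P+\operatorname{diag}K .$$
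With $\Delta=\operatorname{diag}\big(1/(1+\alpha+K_v)\big)$, we have
$$M_K^{-1}=\sum_{j\ge0}(\Delta P)^j\Delta. \tag{4}$$
Thus $M_K^{-1}$ is nonnegative and nonincreasing in $K$. The identity $M_K\mathbf 1=\alpha\mathbf 1+K$ gives
$$M_K^{-1}\mathbf 1\le\alpha^{-1}\mathbf 1,\qquad M_K^{-1}K\le\mathbf 1. \tag{5}$$

If $b\ge0$ and $M_K^{\mathrm T}x=b$, then $x$ is an unnormalized PageRank vector with teleportation vector $b$ and restart rate $\alpha+K_v$ at page $v$. We have $(x-P^{\mathrm T}x)_v=b_v-(\alpha+K_v)x_v$. Summing over $v$ gives
$$\sum_v(\alpha+K_v)x_v=|b|,\qquad |P^{\mathrm T}x-x|\le2|b|. \tag{6}$$

### *Lower bounds*

**Lemma 1.** *Suppose that $\beta>0$, $u\ge0$, $Au\le\beta\mathbf 1$, $\max_v y_v-\min_v y_v\le2\beta$, and*
$$(I-P)y+Cu\ge\rho\mathbf 1 .$$
*Then $\varphi_*\ge\rho/\beta$.*

The lemma has a simple interpretation. A random surfer earns $\rho$ per step, pays the toll $(Cu)_v$ at page $v$, and may stop at any time. If some $u\in U$ keeps the expected profit at most 2 from every starting page, then $\varphi_*\ge\rho$. The algorithm raises tolls until either this happens or the surfers' own occupation measure is a good ranking vector.

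### *Smoothing*

We replace the decision to stop by a stopping rate that depends exponentially on the remaining profit $y$. For $\theta>0$, define
$$K(y)=\alpha e^{-y/\theta},\qquad T(y)=(1+\alpha)y-Py-\theta K(y).$$
The Jacobian of $T$ at $y$ is $M(y):=M_{K(y)}$.

**Lemma 2.** (a) *The map $T$ is a bijection of $\mathbb R^n$. Each coordinate of its inverse $y(h)$ is smooth, convex and nondecreasing, and*
$$y(h')-y(h)\ge M(y(h))^{-1}(h'-h),\qquad \|y(h')-y(h)\|_\infty\le\|h'-h\|_\infty/\alpha .$$

(b) *If $\|\tilde y-y(h)\|_\infty=\gamma\theta$ with $\gamma\le1$, then the Newton iterate $\tilde y+M(\tilde y)^{-1}(h-T(\tilde y))$ is within $\gamma^2\theta$ of $y(h)$ in the same norm.*

The size of the convergence region in (b) does not depend on $n$, on $\alpha$, or on the mixing time.

## 4. ALGORITHM FOR FINDING THE ROBUST PAGERANK VECTOR

Fix $\delta\in(0,1]$ and a trial value $\rho\in[1/D,3D]$. Put
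$$\varepsilon=\frac{\delta}{100},\quad B=\frac D\varepsilon,\quad \Lambda=\ln B,\quad \alpha=\varepsilon\rho,\quad \theta=\frac{\varepsilon}{8\Lambda},\quad \eta=\Big\lceil\frac{400\Lambda^2}{\varepsilon^3}\Big\rceil^{-1}.$$
Since $N\ge5$, we have $B\ge500$ and $32\Lambda\le B$. Also $1/B\le\alpha\le B$.

A *state* consists of a positive vector $u=(u_1,\dots,u_k)$, a positive number $u_0$, and a clock $s\in[0,1]$. The number $2u_0$ is the fee for starting a walk. A state determines
$$y=y(s\rho\mathbf 1-Cu),\qquad b=e^{(y-2u_0\mathbf 1)/\theta},\qquad x=M(y)^{-\mathrm T}b,$$
$$\omega=e^{(Au-s\mathbf 1)/\theta},\qquad \omega_0=e^{(u_0-s)/\theta},\qquad \Omega=\omega_0+|\omega| .$$
Define the *loads* $\ell_j$ and *capacities* $q_j$ by
$$\ell_0=2|b|,\quad q_0=\omega_0,\qquad \ell_j=(C^{\mathrm T}x)_j,\quad q_j=(A^{\mathrm T}\omega)_j\quad(1\le j\le k).$$

The following procedure tests the value $\rho$.

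**Step 1.** Initialization: $s=0$ and $u_j=\theta/B^2$ for $j=0,\dots,k$.

**Step 2.** Start of a stage: $J=\{0,\dots,k\}$.

**Step 3.** Evaluation: compute $\tilde x\ge0$ and $\tilde b\ge0$ with $|\tilde x-x|\le B^{-2}$ and $|\tilde b-b|\le B^{-2}$. Form the corresponding loads $\tilde\ell_j$. Delete from $J$ every $j$ for which $\tilde\ell_j<e^{2\varepsilon}q_j+2/B$.

**Step 4.** Raising tolls: if $J\ne\emptyset$, multiply $u_j$ by $1+\eta$ for all $j\in J$ and return to Step 3.

**Step 5.** Test: if $\rho|\tilde x|\ge e^{-2\varepsilon}\Omega+1$, stop and output $p=\tilde x/|\tilde x|$.

**Step 6.** Advancing the clock: set $s:=s+\eta$. If $s<1$, return to Step 2. Otherwise, stop and report that $\varphi_*\ge e^{-5\varepsilon}\rho$.

**Remark 2** (on Step 3). The vector $y$ is tracked by Newton's method, starting from its previous value. One further linear system gives $x$. The linear solver is the only randomized part of the method.

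The analysis uses the potential
$$F=\Omega+|b| .$$
By Lemma 2, $F$ is a convex function of $(u_0,u,s)$, and differentiation gives
$$\theta\,\frac{\partial F}{\partial u_j}=q_j-\ell_j\quad(0\le j\le k),\qquad \theta\,\frac{\partial F}{\partial s}=\rho|x|-\Omega. \tag{7}$$
Call a state *regular* if $F\le B^2$. Since $2\theta\Lambda=\varepsilon/4$, a regular state satisfies
$$Au\le(s+\varepsilon/4)\mathbf 1,\qquad u_0\le s+\varepsilon/4,\qquad y\le(2u_0+\varepsilon/4)\mathbf 1. \tag{8}$$

The next lemma is the central point of the argument. The loads involve walks of arbitrary length, yet they respond to tolls like the weights of a positive linear program.

**Lemma 3.** (a) *If $s$ is fixed and some of $u_0,\dots,u_k$ increase, then no load increases and no capacity decreases.*

(b) *At a regular state, $y\ge-\varepsilon\mathbf 1$ and $K(y)\le B^4\mathbf 1$.*

(c) *Suppose that one update in Step 4 or Step 6 is applied to a regular state, and denote the new quantities by primes. Put $\kappa=\varepsilon/(16\Lambda)$. Then $\|y'-y\|_\infty\le\kappa\theta$, and $\omega_0$ and all coordinates of $\omega$, $b$ and $K(y)$ change by factors in $[e^{-\kappa},e^{\kappa}]$. Moreover,*
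$$x\le e^{\varepsilon}x'+B^{-2}\mathbf 1,\qquad x'\le e^{\varepsilon}x+B^{-2}\mathbf 1 .$$

Part (a) keeps the stages short, and part (c) keeps the potential small. We show that the report in Step 6 is correct and that the output of Step 5 satisfies $\varphi(p)\le e^{4\varepsilon}\rho$. Bisection on $\ln\rho$ then gives the main result.

**Theorem 1.** *Let $P$ be any stochastic matrix, let the U-condition hold, and let $\delta\in(0,1]$. The procedure above, combined with bisection, returns $p\in S_n(1)$ such that*
$$\varphi(p)\le(1+\delta)\varphi_* .$$
*It solves $O(\delta^{-6}\ln^7(NR/\delta))$ linear systems with matrices of the form $M_K$ or $M_K^{\mathrm T}$ and performs $O(N)$ further operations per system. The expected total number of operations is*
$$O\big(N\delta^{-6}\ln^{O(1)}(NR/\delta)\big).$$

**Remark 3.** A Euclidean budget on the row errors can also be treated, at the cost of one more factor $1/\delta$. Suppose that their $l_1$ sizes $t_v$ satisfy $t_v\le\lambda_v$ and $\|t\|_2\le\lambda$, where $0<\lambda_v\le\lambda$. Introduce the levels $a_{vj}=\lambda_v(1+\delta)^{-j}$, going down to $\delta\lambda_v/\sqrt n$, and put
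$$t_v=\sum_j a_{vj}u_{vj},\qquad \sum_j u_{vj}\le1,\qquad \sum_{v,j}a_{vj}^2u_{vj}\le\lambda^2 .$$
Every such $t$ is feasible by the Cauchy–Schwarz inequality. Conversely, rounding a feasible $t_v$ down to a level or to zero leaves at least $t_v/(1+\delta)-\delta\lambda_v/\sqrt n$, and the vector $(\lambda_v/\sqrt n)_v$ is feasible. Hence $g$ changes by a factor $1-O(\delta)$.

## 5. REDUCTION OF LINEAR PROGRAMMING TO ROBUST PAGERANK

The nominal problem can be solved with a polylogarithmic dependence on the accuracy [5]. It is natural to ask whether Theorem 1 can be improved in the same way. The next result shows what this would require.

**Theorem 2.** *Let $G$ be a matrix with $\nu$ nonzero entries, all in $[-1,1]$, and with no zero rows or columns. Suppose that $Gz=h$ has a solution with $0\le z\le\mathbf 1$. In $O(\nu)$ operations one can construct an instance of the basic model (2), with $O(\nu)$ nonzero entries and $1/(2\nu)\le\lambda\le1$, that has the following property.*

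*For any $\gamma\in(0,1]$, from any $p\in S_n(1)$ satisfying*
$$\varphi(p)\le\Big(1+\frac{\gamma}{140\nu^3}\Big)\varphi_*$$
*one obtains in $O(\nu)$ operations a vector $z$ with $0\le z\le\mathbf 1$ and $\|Gz-h\|_\infty\le\gamma$.*

Inequality constraints are handled by slack variables, and linear objectives by bisection. Thus an algorithm of complexity $N\ln^{O(1)}(NR/\delta)$ for the basic model would solve every matrix game with $\nu$ nonzero payoffs in $[-1,1]$ to accuracy $\gamma$ in $\nu\ln^{O(1)}(\nu/\gamma)$ operations. We know of no such algorithm. In [3], PageRank is treated as a special matrix game. Theorem 2 shows that its robust version is as hard as a general one.

Two limitations should be stated. First, the exponent 6 and the logarithmic factors make Theorem 1 an asymptotic result. It improves on first-order methods when $\varphi_*$ is small, and we have made no numerical experiments.

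Second, the models of [2] with a Euclidean *residual* are not covered. In them, the cost of stopping depends on how much mass stops at the same page. Raising one toll can increase this mass at another page, so the analogue of Lemma 3(a) fails. Whether those models admit a nearly linear time approximation remains open.

## APPENDIX

**Proof of Lemma 1.** For $p\in S_n(1)$,
$$\rho\le\langle p-P^{\mathrm T}p,\,y\rangle+p^{\mathrm T}Cu .$$
The vector $p-P^{\mathrm T}p$ has zero sum, so we may shift $y$ by a constant to make $\|y\|_\infty\le\beta$. Since $u/\beta\in U$, the right-hand side is at most $\beta\varphi(p)$. ∎

**Proof of Lemma 2.** (a) Applying the mean value theorem to each exponential gives $T(y')-T(y)=M_K(y'-y)$ for some $K\ge0$. By (4) and (5), $T$ is injective, and its inverse is nondecreasing and $\alpha^{-1}$-Lipschitz in $l_\infty$. In particular, the image of $T$ is closed. It is also open, by the inverse function theorem. Hence it is $\mathbb R^n$, and the inverse is smooth.

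Each coordinate of $T$ is concave, so $h'-h\le M(y)(y'-y)$ for $y=y(h)$ and $y'=y(h')$. Multiplying by $M(y)^{-1}\ge0$ gives the stated inequality. It says that each coordinate of $y(\cdot)$ lies above its tangent planes, which proves convexity.

(b) Put $z=(y(h)-\tilde y)/\theta$. Then
$$h-T(\tilde y)=\theta M(\tilde y)z-\theta w,\qquad w_v=K_v(\tilde y)\,(e^{-z_v}-1+z_v).$$
Since $|z_v|\le\gamma\le1$, we have $0\le w\le\gamma^2K(\tilde y)$. The error of the Newton iterate is $\theta M(\tilde y)^{-1}w$. By (5), it lies between $0$ and $\gamma^2\theta\mathbf 1$. ∎

**Proof of Lemma 3.** (a) By Lemma 2, $y$ does not increase. Hence $b$ does not increase and $K(y)$ does not decrease. By (4), $x$ does not increase. The assertion about capacities is immediate.

(b) Put $t=Cu$ and $K=K(y)$. By (8), $u\in2U$, so $t\le2D\mathbf 1$. Let $y_v$ be the smallest coordinate of $y$. If $y_v<0$, then $(1+\alpha)y_v-(Py)_v\le0$, and the equation $T(y)=s\rho\mathbf 1-t$ gives $\theta K_v\le2D$. Thus, whatever the sign of $y_v$,
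$$e^{-y_v/\theta}\le\max\Big\{1,\frac{2D}{\alpha\theta}\Big\}\le16\Lambda B^2\le B^3 .$$
It follows that $y_v\ge-3\theta\Lambda\ge-\varepsilon$ and $K\le\alpha B^3\mathbf 1\le B^4\mathbf 1$.

(c) We first bound the expected total toll $M(y)^{-1}t$. The equation for $y$ can be written as
$$(M(y)y)_v=s\rho-t_v+K_v(\theta+y_v).$$
Since $(1+z)e^{-z}\le1$ for all real $z$, we have $K_v(\theta+y_v)\le\alpha\theta$. Using (5) and part (b), we obtain
$$M(y)^{-1}t\le\frac{\rho+\alpha\theta}{\alpha}\mathbf 1-y\le\Big(\frac1\varepsilon+\theta+\varepsilon\Big)\mathbf 1\le\frac2\varepsilon\mathbf 1. \tag{9}$$

In Step 4, $t\le t'\le(1+\eta)t$. Lemma 2(a) and (9) then give $0\le y-y'\le(2\eta/\varepsilon)\mathbf 1$. In Step 6, Lemma 2(a) gives $\|y'-y\|_\infty\le\eta\rho/\alpha=\eta/\varepsilon$.

By (8), each of $s$, $u_0$ and $(Au)_i$ changes by at most $2\eta$. Therefore all the exponents defining $\omega_0$, $\omega$, $b$ and $K$ change by at most
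$$\frac{2\eta/\varepsilon+4\eta}{\theta}\le\frac{3\eta}{\varepsilon\theta}=\frac{24\eta\Lambda}{\varepsilon^2}\le\kappa .$$
This proves the first assertions. In particular, both $|b|$ and $|b'|$ are at most $2B^2$.

For $c\ge0$, let $x(c)=M_{cK}^{-\mathrm T}b$, so that $x(1)=x$. By (4), $x_v(c)$ is a sum of nonnegative multiples of products of the functions $(1+\alpha+cK_w)^{-1}$. These functions are log-convex in $c$, and log-convexity is preserved by products and sums. Applying it at $c=0$, $1$ and $1+2\kappa$ gives
$$x_v(1+2\kappa)\ge x_v\,\big(x_v/x_v(0)\big)^{2\kappa}.$$
By (6), $x_v(0)\le|b|/\alpha\le2B^3$. Thus, if $x_v\ge B^{-2}$, the ratio in parentheses is at least $B^{-6}$. Since $b'\ge e^{-\kappa}b$ and $K'\le(1+2\kappa)K$, we then have
$$x'_v\ge e^{-\kappa}x_v(1+2\kappa)\ge e^{-\kappa-12\kappa\Lambda}x_v\ge e^{-\varepsilon}x_v .$$
If $x_v<B^{-2}$, the inequality $x_v\le e^\varepsilon x_v'+B^{-2}$ is trivial.

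The last argument used only bounds that are symmetric in the two states. Exchanging them proves the other inequality. ∎

**Proof of Theorem 1.** The accuracy required in Step 3 ensures that $|\tilde\ell_j-\ell_j|\le1/B$ for all $j$.

*1. All states are regular.* Initially, $Cu\le NR\theta B^{-2}\mathbf 1\le\varepsilon\alpha\theta\mathbf 1$. Also $y(0)=w\theta\mathbf 1$, where $w=0.567\ldots$ solves $w=e^{-w}$. By Lemma 2(a), the initial vector $y$ satisfies
$$\|y-\tfrac12\theta\mathbf 1\|_\infty\le\theta/4. \tag{10}$$
Hence $\omega_0$ and all coordinates of $\omega$ and $b$ are at most $e$, and $F\le e(1+d+n)\le3N$.

Consider Step 4 at a regular state. For $j\in J$, we have $\ell_j\ge e^{2\varepsilon}q_j+1/B$. Lemma 3(c) gives $\ell_j\le e^\varepsilon\ell_j'+1/B$, because the column sums of $C$ are at most $NR\le B$. Thus
$$\ell'_j\ge e^{\varepsilon}q_j\ge q'_j .$$
By convexity, $F'-F$ is at most the inner product of the update with the gradient at the new state. By (7), this inner product is nonpositive, so $F'\le F$.

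Consider Step 6 at a regular state. The test in Step 5 has failed, so $\rho|x|\le e^{-2\varepsilon}\Omega+1+3DB^{-2}$. By Lemma 3(c),
$$\rho|x'|\le e^\varepsilon\rho|x|+3DnB^{-2}\le e^{-\varepsilon}\Omega+2\le\Omega'+2 .$$
Convexity and (7) now give $F'\le F+2\eta/\theta$.

There are at most $1/\eta$ clock updates. By induction, every state satisfies
$$F\le3N+2/\theta\le B+16\Lambda B\le B^2 .$$

*2. The output of Step 5.* When $j$ is deleted from $J$,
$$\ell_j\le e^{2\varepsilon}q_j+3/B .$$
By Lemma 3(a), this inequality persists until the end of the stage. It therefore holds for all $j$ in Step 5.

For any $\bar u\in U$, we have $\sum_{j\ge1}q_j\bar u_j=\omega^{\mathrm T}A\bar u\le|\omega|$ and $|\bar u|\le kR\le D$. Together with (6), this yields
$$\varphi(x)\le\ell_0+\max_{\bar u\in U}\sum_{j\ge1}\ell_j\bar u_j\le e^{2\varepsilon}\Omega+\frac{3(1+D)}{B}\le e^{2\varepsilon}\Omega+6\varepsilon .$$
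The function $\varphi$ is $3D$-Lipschitz in $l_1$, so $\varphi(\tilde x)\le e^{2\varepsilon}\Omega+1$. If the test succeeds, this is at most $e^{4\varepsilon}\rho|\tilde x|$. By homogeneity, $\varphi(p)\le e^{4\varepsilon}\rho$.

*3. The report of Step 6.* At $s=1$, inequalities (8) and Lemma 3(b) give
$$Au\le(1+\varepsilon)\mathbf 1,\qquad -\varepsilon\mathbf 1\le y\le(2+\varepsilon)\mathbf 1 .$$
The equation for $y$ gives
$$(I-P)y+Cu=\rho\mathbf 1-\alpha y+\theta K(y)\ge(1-3\varepsilon)\rho\mathbf 1 .$$
Lemma 1 with $\beta=1+\varepsilon$ shows that $\varphi_*\ge\rho(1-3\varepsilon)/(1+\varepsilon)\ge e^{-5\varepsilon}\rho$.

*4. The number of updates.* Within a stage, $J$ only shrinks. An index raised by the last update of the stage was therefore raised by all its updates.

By (8), every $u_j$ stays between $\theta/B^2$ and $2R$. The ratio of these numbers is at most $B^4$. A stage thus contains at most $4\Lambda/\ln(1+\eta)\le5\Lambda/\eta$ updates. The whole procedure contains
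$$O(\Lambda/\eta^2)=O(\Lambda^5\varepsilon^{-6})$$
updates.

*5. Implementation of Step 3.* We maintain $\tilde y$ with $\|\tilde y-y\|_\infty\le\theta B^{-6}$. By (10) and Lemma 3(c), we always have a starting point within $\theta/4$ of the current $y$.

Solve each Newton system to within $\theta B^{-7}$ in $l_\infty$. By Lemma 2(b), an error $\gamma\theta$ then becomes at most $(\gamma^2+B^{-7})\theta$. Hence $O(\ln\Lambda)$ iterations restore the required accuracy.

Define $\tilde b$ and $\tilde K$ using $\tilde y$ in place of $y$. Their coordinates have relative errors at most $2B^{-6}$, so $|\tilde b-b|\le B^{-2}$. For $\hat x=M_{\tilde K}^{-\mathrm T}\tilde b$, we have
$$\hat x-x=M_{\tilde K}^{-\mathrm T}\big(\tilde b-b-\operatorname{diag}(\tilde K-K)\,x\big).$$
By (5) and (6), $|\hat x-x|\le4B^{-6}|b|/\alpha\le B^{-2}/2$. Compute $\hat x$ to within $B^{-2}/2$ in $l_1$, and let $\tilde x$ be the positive part of the result.

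By (8) and Lemma 3(b), all matrix entries and right-hand sides in these systems are at most $B^{O(1)}$ in absolute value. The row sums of the matrices $M_K$ are at least $1/B$. The Fact with $H=B^{O(1)}$, together with (5), therefore gives the required accuracy in $N\Lambda^{O(1)}$ expected operations per system.

*6. Bisection.* Maintain a vector $p$ and numbers $a\le\varphi_*\le\varphi(p)\le a'$. By (3), we may start with any $p\in S_n(1)$, $a=1/D$ and $a'=3D$.

While $\ln(a'/a)>11\varepsilon$, run the procedure with $\rho=\sqrt{aa'}$. If it returns a vector, keep that vector and set $a'=e^{4\varepsilon}\rho$. Otherwise, set $a=e^{-5\varepsilon}\rho$.

The intervals are nested, and the new value of $\ln(a'/a)$ is at most half the old one plus $5\varepsilon$. Hence the process stops after $O(\ln(\Lambda/\varepsilon))=O(\Lambda)$ runs. At that point, $\varphi(p)\le e^{11\varepsilon}\varphi_*\le(1+\delta)\varphi_*$. Combining this count with parts 4 and 5 proves the theorem. ∎

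**Proof of Theorem 2.** Let $G$ have $l$ rows and $r$ columns, so that $l,r\le\nu$.

*1. Removing signs.* This step is standard. Write $G=G^+-G^-$, where $G^\pm$ are the positive and negative parts of $G$. Consider the following system in nonnegative unknowns $\zeta=(z,\bar z,z_0)$:
$$G^+z+G^-\bar z+z_0\mathbf 1=h+G^-\mathbf 1+\mathbf 1,\qquad z+\bar z=\mathbf 1,\qquad z_0=1 .$$
It has a solution with $0\le\zeta\le\mathbf 1$, so its right-hand sides lie in $[1,\nu+1]$. Divide each equation by its right-hand side.

We obtain a system $Q\zeta=\mathbf 1$ with entries in $[0,1]$ and $L-1$ rows, where $L=l+r+2$. Note that $4\le L\le4\nu$. The column sums $c_j$ of $Q$ lie in $[1,L]$.

Suppose that $\zeta\ge0$ and $|Q\zeta-\mathbf 1|\le\sigma$. Substituting into the three groups of equations gives $\|Gz-h\|_\infty\le(2\nu+2)\sigma$ and $z\le(1+\sigma)\mathbf 1$. Hence $z'=\min(z,\mathbf 1)$ satisfies
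$$\|Gz'-h\|_\infty\le5\nu\sigma. \tag{11}$$

*2. The chain.* Create a page for each column $j$ of $Q$, a page for each row $i$, and one more page $o$. There are $n\le7\nu$ pages. Put
$$P_{ji}=Q_{ij}/c_j,\qquad P_{ii}=1-1/L,\qquad P_{io}=1/L,\qquad P_{oo}=1,$$
and let $\lambda=2(2L-1)/L^2$. Then $2/L\le\lambda\le1$.

Given $p\in S_n(1)$, put $w=p/\|p\|_\infty$, $\zeta_j=Lw_j/c_j$ and $a=Q\zeta$. The residual $P^{\mathrm T}w-w$ equals $-w_j$ at page $j$, $(a_i-w_i)/L$ at page $i$, and $\sum_iw_i/L$ at page $o$. Since $\sum_jw_j=\sum_ia_i/L$, we have
$$|P^{\mathrm T}w-w|=\frac2L\sum_i\max(a_i,w_i),\qquad |w|=\sum_i\Big(\frac{a_i}L+w_i\Big)+w_o .$$
Substituting these expressions into $\varphi(p)=(|P^{\mathrm T}w-w|+\lambda)/|w|$ gives
$$|w|\Big(\frac L2\varphi(p)-1\Big)=\sum_i\Big[(a_i-w_i)_++\frac{1-a_i}L\Big]+1-w_o\ \ge\ \frac{|a-\mathbf 1|}{L}. \tag{12}$$
The inequality holds because $w\le\mathbf 1$ and $L\ge2$.

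An exact solution $0\le\zeta\le\mathbf 1$ gives a vector $w$ with $w_j=c_j\zeta_j/L\le1$ and $w_i=w_o=1$. For this vector, the middle expression in (12) vanishes. Therefore $\varphi_*=2/L$.

If $\varphi(p)\le(1+\delta)\varphi_*$, then (12) gives
$$|Q\zeta-\mathbf 1|\le Ln\delta\le28\nu^2\delta .$$
With $\delta=\gamma/(140\nu^3)$, inequality (11) completes the proof. ∎
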